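# Optimally Interruptible Search Beyond Rectangular Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search is *optimally interruptible* if the learner always knows a shortest path back to its start. Betke, Rivest, and Singh showed that planar grids with rectangular obstacles can be searched this way in linear time. We ask how the cost depends on the shape of the obstacles, for a learner that knows its coordinates and the directions of incident edges. On triangular grids with triangular obstacles and $n$ vertices, the worst-case cost is $\Theta(n\log n)$. The upper bound holds in any fixed dimension for all graphs of bounded dilation with edges of length at most one. On square grids with digitized convex obstacles, the cost is $n^{2-o(1)}$. On grids of dimension three or more with box obstacles, it is linear.

## 1 Introduction

Consider a robot that is mapping a city and may be called home at any moment. When the call comes, we want it to return as quickly as a robot that had the whole map. Betke, Rivest, and Singh [1] call such a search *optimally interruptible*. Their wavefront and ray algorithms achieve it in linear time on *city-block graphs*, the planar grid graphs with rectangular faces. They observe that arbitrary planar graphs need quadratic time.

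In [1] this notion is a tool for *piecemeal* search, in which the learner must go home at regular intervals. That problem was pursued by Awerbuch, Betke, Rivest, and Singh [2], Awerbuch and Kobourov [3], and Albers, Kursawe, and Schuierer [4]. Duncan, Kobourov, and Kumar [5] solved it in linear time on all graphs. Their learner knows a path home of length at most $(1+\alpha)$ times the radius, which need not be a shortest path. Devismes, Dieudonné, and Labourel [6] study the same constraint. Bouchard et al. [7] bound the cost of finding a hidden vertex, and Felner et al. [8] study the travel needed to run A\* physically.

This paper asks which environments allow an efficient optimally interruptible search. As far as we know, the only previous bounds for the three classes below are the trivial $\Omega(n)$ and the $O(n^2)$ of breadth-first search.

| Environment | Worst-case cost |
|---|---|
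| Triangular grid, triangular blocks | $\Theta(n\log n)$ |
| Square grid, convex blocks | between $n^2/2^{O(\sqrt{\log n})}$ and $O(n^2)$ |
| Grid of fixed dimension $D\ge3$, box-shaped blocks | $\Theta(n)$ |

Triangular blocks are one of the extensions proposed in [1]. The first row shows that no linear-time algorithm for them can keep the shortest-path guarantee. The matching upper bound needs only bounded dilation, and does not use planarity. The second row shows that convexity alone is of almost no help.

Several ingredients come from earlier work. Recursion on strips of distances appears in [2, 3]. What we add is a rule for deciding which wavefronts must advance together, and an analysis based on the traveling salesman theorem of Jones [9] and Okikiolu [10]. Our lower bounds measure a path by its excess over a straight route, as Hadlock [13] does. In higher dimensions we combine a parity argument in the style of Timár [12] with a tree of layer components, as used by Chepoi and Dragan [14].

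The paper is organized as follows. Section 2 defines the model. Section 3 proves the lower bound for triangular blocks. Section 4 describes the matching algorithm, proves it correct, and bounds its cost. Section 5 treats convex blocks, and Section 6 treats higher dimensions. Section 7 lists open problems.

## 2 The formal model

The environment is a finite connected graph $G=(V,E)$ with $n$ vertices and a start vertex $s$. The vertices are points of $\mathbb R^D$, and adjacent vertices are at Euclidean distance at most 1. We write $\delta(u,v)$ for the number of edges on a shortest path, and call $d(v)=\delta(s,v)$ the *level* of $v$. The graph has *dilation* at most $\lambda$ if $\delta(u,v)\le\lambda|u-v|$ for all $u,v$.

At a vertex, the learner sees its coordinates and the directions of the incident edges. It must traverse every edge. Each traversal costs 1, and computation costs nothing. To *expand* a vertex is to traverse each incident edge and come back.

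A search is *optimally interruptible* if, at every moment, the traversed edges contain a shortest path of $G$ from the learner's position to $s$. The cost of an algorithm on a class of graphs is its maximum cost over the members with at most $n$ vertices.

### 2.1 Three kinds of city

A *triangular-block graph* is obtained from a *room*, which is a convex polygon bounded by lines of the unit triangular lattice. The room is tiled by triangles bounded by lattice lines. The graph consists of the lattice vertices and edges on the boundaries of the tiles.

A *convex-block graph* is obtained by partitioning the unit cells of a rectangular room into faces. Each face is edge-connected and consists of the cells whose centers lie in some convex set. The graph consists of the grid vertices and edges on the boundaries of the faces.

A *$D$-dimensional city-block graph* is obtained from a box-shaped room in the grid $\mathbb Z^D$ and a family of obstacles in the room with disjoint interiors. Each obstacle is a union of unit cubes homeomorphic to a closed ball, such as a box. We delete the vertices and edges that meet the interior of an obstacle.

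For the lower bounds, the learner initially knows the class, the room, and $s$. Both bounds rest on the following observation. It applies to each run separately, so it also covers randomized algorithms that are always optimally interruptible.

**Lemma 1** *Suppose an algorithm that is optimally interruptible on a class has reached $v$ in $G$. Let $G'$ be in the class, with the same room and start, and with the same edges as $G$ at every vertex visited so far. Then $d_{G'}(v)\ge d_G(v)$.*

**Proof:** The algorithm makes the same moves in $G'$. So the traversed edges, which all belong to $G$, contain a path from $v$ to $s$ of length $d_{G'}(v)$. □

**Lemma 2** *In a triangular-block graph, $\delta(u,v)$ is at most twice the distance in the full lattice. Hence the dilation is at most $4/\sqrt3$.*

**Proof:** A shortest lattice path stays in the room. Suppose it crosses the interior of a tile between points on two sides, at distances $a$ and $b$ from their common corner. The crossing has length at least $\max(a,b)$, and we replace it by the $a+b$ edges around the corner. Finally, lattice distance is at most $2/\sqrt3$ times Euclidean distance. □

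## 3 A lower bound for triangular blocks

We make two waves approach one vertex from different sides. Each wave is delayed at every scale, and the learner cannot be sure of a delay until it has seen it.

In this section $(x,y)$ denotes the point with abscissa $x$ on the $y$-th horizontal lattice line.

### 3.1 Shortest paths in a funnel

Let $N=140\cdot35^M$ and $N_i=(27/35)^iN$ for $0\le i\le M$. A *funnel* is an upright triangle with side $N$ and apex $z$. Its *tip $i$* is the closed triangle with apex $z$ and side $N_i$. Let $q_i$ be the midpoint of the base of tip $i$.

Tip $M$ is a single tile. For $i<M$, put $u=N_i/140$, and fill the space between the bases of tips $i$ and $i+1$ with two rows of tiles:

- The lower row has ten upright and nine inverted triangles of side $14u$. Its top has length $126u$.
- The upper row has seven upright and six inverted triangles of side $18u$. Its top has length $108u=N_{i+1}$.

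The funnel has $O(N)$ edges.

**Lemma 3** *Within the funnel, there is a path from $q_0$ to $q_i$ of length $\frac{17}{16}(N-N_i)$. Every path from $q_0$ to $z$ has length at least $\frac{17}{16}N$.*

**Proof:** Measure $x$ from the axis of the funnel. From $q_i$ go up to $x=7u$, across to $x=9u$, and up to $q_{i+1}$. This takes $34u=\frac{17}{16}(N_i-N_{i+1})$ steps, which proves the first claim.

For the second, set $\varphi(z)=0$. On the base of tip $i$, for $0\le i\le M$ and $u=N_i/140$, set
$$\varphi=\max\{0,\ \tfrac{35}{4}u-\mathrm{dist}(x,\{0,\pm\tfrac{70}{3}u\})\}.$$
For $i<M$, on the line between the two rows above this base, set
$$\varphi=\max\{0,\ \tfrac{35}{4}u-\mathrm{dist}(x,\{\pm7u\}),\ 5u-\mathrm{dist}(x,\{\pm21u,\pm35u\})\}.$$
At the corners of the tiles the values are as follows.

| Corners | Positions $\pm x/u$ | Values $\varphi/u$ |
|---|---|---|
| bottom of lower row | 0, 14, 28, 42, 56, 70 | 35/4, 0, 49/12, 0, 0, 0 |
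| top of lower row | 7, 21, 35, 49, 63 | 35/4, 5, 5, 0, 0 |
| bottom of upper row | 9, 27, 45, 63 | 27/4, 0, 0, 0 |
| top of upper row | 0, 18, 36, 54 | 27/4, 27/4, 0, 0 |

Going up a slanted side never decreases $\varphi$, and increases it by less than the length of the side. Let $\Phi$ be $\varphi$ plus the number of lattice rows below $z$. Along any slanted side or horizontal segment, $\Phi$ changes by at most the length traveled. Since $\Phi(q_0)=N+N/16$ and $\Phi(z)=0$, the claim follows. □

### 3.2 The cost of relocation

Let $s=(0,0)$ and $z=(0,5N)$. The room is the triangle with corners $s$ and $(\pm5N/2,5N)$. We define a graph $G$ that is symmetric about $x=0$. Three tiles straddle the axis, with corners

- $s$ and $(\pm3N/2,3N)$;
- $(0,3N)$ and $(\pm N/2,4N)$;
- $(\pm N/2,4N)$ and $z$.

Put $q=(3N/4,9N/2)$. The rest of the east half consists of

- the tile with corners $(0,3N)$, $(3N/2,3N)$, $q$;
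- the tile with corners $(3N/2,3N)$, $(9N/4,9N/2)$, $q$;
- six tiles of side $N/2$ filling the parallelogram $q$, $(9N/4,9N/2)$, $(5N/2,5N)$, $(N,5N)$;
- a rotated funnel with apex $z$ and base from $(N/2,4N)$ to $(N,5N)$.

The midpoint of this base is $q$, and $d(q)=9N/2$. The graph has $\Theta(N)$ vertices. Put $\Lambda=\frac92N+\frac{17}{16}N$.

**Lemma 4** *In $G$ we have $d(z)\ge\Lambda$.*

**Proof:** A funnel is attached to the rest of $G$ only at $z$, the midpoint of its base, and its two base corners.

We first show that all base corners have level at least $5N$. For the outer corners $(\pm N,5N)$ this follows from their height. The inner corners are separated from $s$ by five vertices: the two outer corners, the two midpoints, and $(0,3N)$. A path from $s$ needs at least $9N/2$ steps to reach the first of these, and at least $N/2$ more to reach an inner corner.

Now consider where a shortest path to $z$ last enters a funnel. If it enters at a corner, its length is at least $6N>\Lambda$. If it enters at a midpoint, Lemma 3 applies. □

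**Theorem 1** *Every optimally interruptible search of triangular-block graphs has cost $\Omega(n\log n)$.*

**Proof:** Run the search on $G$. We claim that whenever the learner is at a vertex $v$ in tip $i+17$ of one funnel, it has visited tip $i$ of the other.

Suppose not, and obtain $G'$ by retiling that unvisited tip with four triangles of side $N_i/2$. In $G'$ its midpoint $q_i$ is at distance $N_i$ from $z$. By Lemma 3, $d_{G'}(z)\le\Lambda-N_i/16$. By Lemma 2, $\delta(v,z)\le2N_{i+17}$ in both graphs. Since $(27/35)^{17}<1/64$,
$$d_{G'}(v)\le\Lambda-N_i/16+2N_{i+17}<\Lambda-2N_{i+17}\le d_G(v).$$
This contradicts Lemma 1 and proves the claim.

Just before its first visit to $z$, the learner is in tip $M$ of one funnel. Earlier it was in tip $M-17$ of the other, earlier still in tip $M-34$ of the first, and so on. Thus it passes at least $\lfloor M/17\rfloor-1$ times from tip 17 of one funnel to tip 17 of the other without using $z$. Each passage goes through the base of a funnel and costs at least $N-N_{17}\ge N/2$. The total is $\Omega(NM)=\Omega(N\log N)$. Successive values of $N$ differ by a constant factor, so the bound holds for all large $n$. □

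## 4 The linked-wavefront algorithm

In this section $G$ is any graph in $\mathbb R^D$ of dilation at most $\lambda$. Constants may depend on $D$ and $\lambda$, but the algorithm does not need to know $\lambda$. Distinct vertices are at least $1/\lambda$ apart, so $|E|=O(n)$.

### 4.1 Description of the algorithm

Parts of the frontier that are far apart in space can advance independently for a while. Parts that are close must advance together, even if the known route between them is long. The difficulty is that many close pairs may depend on nearly the same long route. Handling them separately would repeat the journey for each pair, so we put them in one wavefront.

The start vertex has *label* $\ell(s)=0$. A vertex first discovered while expanding $p$ has parent $p$ and label $\ell(p)+1$. This defines a tree $T$. We write $v[b]$ for the ancestor of $v$ with label $b$, and count each vertex among its own ancestors and descendants.

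Let $\kappa(u,v)$ be the current distance along traversed edges. To *tour* a set of vertices is to walk around a minimum spanning tree of the set with respect to $\kappa$.

```
SPLIT(U, k)
1  for each p in U
2      reach(p) := max { κ(p,q) : q in U, |p − q| ≤ 20k }
3  link p and p′ whenever κ(p,p′) ≤ min(reach(p), reach(p′))
4  return the connected components of the links

ADVANCE(W, t, k)
1  if k = 1 then tour W, expanding each of its vertices, and return
2  for t′ = t, t + k/2
3      U := the descendants of W with label t′
4      W_1, ..., W_m := SPLIT(U, k/2)
5      choose a vertex p_i in each W_i
6      tour W, and for each i, on first reaching p_i[t]:
7          follow T to p_i, call ADVANCE(W_i, t′, k/2), and go back
```

A call starts and ends at the same vertex of $W$. By induction on $k$, it expands exactly the descendants of $W$ with labels in $[t,t+k)$.

The search is ADVANCE$(\{s\},0,k_0)$, where $k_0$ is the least power of two for which no vertex is left unexpanded. The learner need not know $k_0$. The run for $2k$ begins with the run for $k$, so it continues until it is finished.

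We call the set $W$ of a call a *wavefront* of *scale* $k$, or a *$J$-wavefront*, where $J=[t,t+k)$. It is *formed* when SPLIT produces it. The interval $J$ is *dyadic*: its length is a power of two that divides $t$. For each dyadic $J\subseteq[0,k_0)$, the $J$-wavefronts partition the vertices with label $t$.

### 4.2 Correctness of the algorithm

**Lemma 5** *Let $J=[t,t+k)$ be dyadic. If $p$ and $q$ have label $t$ and $|p-q|\le20k$, then they lie in the same $J$-wavefront.*

**Proof:** Use downward induction on $k$; the case $k=k_0$ is trivial. At the start of the parent interval, the ancestors of $p$ and $q$ are within distance $22k\le20(2k)$. So $p$ and $q$ belong to the same set $U$. Both reaches are at least $\kappa(p,q)$, so $p$ and $q$ are linked. □

**Lemma 6** *If $\ell(x)<\ell(p)$ and $|x-p|\le18(\ell(p)-\ell(x))$, then $x$ is expanded before any wavefront containing $p$ is formed.*

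**Proof:** Let $J=[b,b+h)$ be the smallest dyadic interval containing both labels. Then $|x[b]-p[b]|\le2h+18h$, so these ancestors lie in one $J$-wavefront. Its call expands $x$ during the first iteration of line 2. It forms the wavefronts containing $p$ during the second. □

**Theorem 2** *The linked-wavefront algorithm is optimally interruptible.*

**Proof:** Suppose an edge $\{x,v\}$ has $\ell(v)\ge\ell(x)+2$, and let $p$ be the parent of $v$. By Lemma 6, $x$ is expanded before $p$. Then $v$ was not first discovered from $p$, a contradiction. So labels change by at most one along edges, and $\ell(v)\le d(v)$. The tree path from $v$ to $s$ is therefore a shortest path. It has been traversed by the time the learner reaches $v$. □

From now on we identify labels with levels.

### 4.3 Efficiency of the algorithm

For the analysis we extend $\kappa$ to all vertices by treating all edges of the final tree $T$ as available. The undiscovered parts of $T$ are pendant subtrees, so this changes no distance between discovered vertices. The value $\kappa(u,v)$ never increases with time.

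Fix a scale $k<k_0$. We show that the tours of all wavefronts of this scale cost $O(n)$.

For such a wavefront $W$, join two of its vertices if $\kappa\le x$ when $W$ is formed, and let $c_W(x)$ be the number of components. Its minimum spanning tree then has weight $\int_0^\infty(c_W(x)-1)\,dx$. We must therefore bound the integral of the nonincreasing function
$$C(x)=\sum_W(c_W(x)-1).$$

Let $K=K(D,\lambda)$ bound the number of cubes, in a grid of cubes of diameter $1/\lambda$, that can meet a ball of radius 17. Put
$$\Gamma=115K,\qquad g=20\lambda k,$$
and let $L$ range over the powers of two that are at least $g$.

If $c_W(\Gamma L)\ge2$, then each component has a link leaving it. So each contains a vertex whose reach exceeds $\Gamma L$. Choose one such vertex from each component of each such $W$, and call the resulting set $P_L$. Then $C(\Gamma L)\le|P_L|$.

Every $p\in P_L$ has a *partner* $q$ at the same level, with $|p-q|\le20k$ and with $\kappa(p,q)>\Gamma L$ when the wavefront of $p$ is formed. In particular $\delta(p,q)\le g\le L$.

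The next two lemmas show that $P_L$ has few members near any one place, and that there are few such places.

**Lemma 7** *For each $o\in P_L$, only $O(1)$ members $p$ of $P_L$ have $\delta(p,o)\le L$.*

**Proof:** The reach of $o$ is at most $2d(o)$, so $a=d(o)-7L$ is positive. Let $\mathcal N=\{v:\delta(v,o)\le5L\}$. For $v\in\mathcal N$ we have $2L\le d(v)-a\le12L$ and $\delta(v[a],o)\le17L$. Partition space into a grid of cubes of diameter $L/\lambda$. The *class* of $v$ is the cube containing $v[a]$. There are at most $K$ classes.

*Step 1. Once any wavefront meeting $\mathcal N$ is formed, vertices $v,v'\in\mathcal N$ of the same class have $\kappa(v,v')\le25L$.*

A shortest path from $v[a]$ to $v'[a]$ has at most $L$ edges. Its vertices have level at most $a+L/2$, and lie within $23L$ of every vertex of $\mathcal N$. They are at least $3L/2$ levels below every vertex of $\mathcal N$, so by Lemma 6 they have been expanded. Add the two tree paths.

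*Step 2. Let $J=[b,b+h)$ be dyadic. Let $y,z,y',z'$ have level $b$ and be within graph distance $4L$ of $o$. Suppose that*

- *$y$ and $y'$ have the same class;*
- *$|y-z|\le20h$ and $|y'-z'|\le20h$;*
- *$\kappa(y,z)$ and $\kappa(y',z')$ exceed $27L$ when the $J$-wavefront of $y'$ is formed.*

*Then $y$ and $y'$ lie in the same $J$-wavefront.*

We show by downward induction that $y[b']$ and $y'[b']$ share a $J'$-wavefront, for each dyadic $J'=[b',b'+h')$ containing $J$. Note that $b-b'\le h'-h$. If $h'\ge L$, the two ancestors are within $8L+2h'\le20h'$, and Lemma 5 applies.

If $h'<L$, the four ancestors at level $b'$ lie in $\mathcal N$ and keep their classes. We have $|y[b']-z[b']|\le20h+2(h'-h)\le20h'$, and likewise for the primed pair. By induction and Lemma 5, all four lie in one set $U$. This set is split no later than the $J$-wavefront of $y'$ is formed. At that split the reaches of $y[b']$ and $y'[b']$ both exceed $27L-2L=25L$. By Step 1 they are linked.

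In the remaining steps, $p$ and $p'$ are members of $P_L$ within graph distance $L$ of $o$.

*Step 3. At most $K$ such members have the same level.*

Suppose $p$ and $p'$ have the same level and class, and the wavefront of $p'$ is formed no later than that of $p$. Step 2, applied to them and their partners, puts them in one wavefront. By Step 1 they lie in the same component at threshold $\Gamma L$. Hence $p=p'$.

*Step 4. Only $O(1)$ levels occur.*

Take a shortest path from $p$ to its partner. When the wavefront of $p$ is formed, some edge $\{u,v\}$ of this path has $\kappa(u,v)>90L$. Otherwise we could jump from $p$ to the last vertex of the path in its class, cross the next edge, and repeat. By Step 1 this would reach the partner at cost at most $K(25L+90L)=\Gamma L$.

Name the endpoints so that $d(u)\le d(v)$. The ordered pair of their classes is the *type* of $p$. We show that two members of the same type have levels within $2g$ of each other. Their levels are multiples of $k$, so this gives at most $K^2(40\lambda+1)$ levels.

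Suppose $p$ and $p'$ have the same type, edges $\{u,v\}$ and $\{u',v'\}$, and levels $t$ and $t'>t+2g$. Let $\tau$ be the moment when the wavefront of $p'$ is formed. At time $\tau$ we have $\kappa(u',v')>90L$, so Step 1 gives
$$\kappa(u,v)>40L.\tag{1}$$
Also $d(u)\le t+g<t'-g\le d(u')$. Let $J=[b,b+h)$ be the smallest dyadic interval containing $d(u)$ and $t'$. Then $h>g$.

We claim that $u[b]$ and $p'[b]$ share a $J$-wavefront. If $h\ge L$, they are within $3L+2h$ of each other, and Lemma 5 applies.

If $h<L$, each of $u,v,u',v'$ is at most $2h$ levels above $b$. Since $|u'[b]-p'[b]|\le4h$, the vertices $u'[b]$ and $p'[b]$ share a $J$-wavefront, which is formed before $\tau$. The pairs $u[b],v[b]$ and $u'[b],v'[b]$ lie within $4L$ of $o$. Each pair is at distance at most $4h+1$, and each has $\kappa>36L$ up to time $\tau$. Step 2 now proves the claim.

The call on this common wavefront expands $u$ in its first iteration, which ends before $\tau$. This contradicts (1). Steps 3 and 4 together prove the lemma. □

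We now use the theorem of Jones [9] and Okikiolu [10]; see also [11, Section 1.2]. Let $X\subset\mathbb R^D$ be connected and of finite length. For a dyadic cube $Q$ of side $l(Q)$, let $3Q$ be the concentric cube of side $3l(Q)$. Let $\beta(Q)$ be the infimum of the numbers $\beta$ such that $X\cap3Q$ lies within distance $\beta\,l(Q)$ of a line. The theorem states that
$$\sum_Q\beta(Q)^2\,l(Q)\le C_D\cdot\mathrm{length}(X).\tag{2}$$
We take $X$ to be the tree $T$ drawn with straight edges, which has length less than $n$.

**Lemma 8** *We have $\sum_L L\,|P_L|=O(n)$.*

**Proof:** Let $P'_L$ be a maximal subset of $P_L$ with pairwise graph distances greater than $L$. By Lemma 7 it suffices to bound $\sum_LL|P'_L|$. Consider $p\in P'_L$, with level $t$ and partner $q$.

*Case 1: $p[t-L/2]$ has no descendant at level $t+L$.* Charge $p$ to its $L/4$ ancestors at levels $t-L/2,\dots,t-L/4-1$. Different members of $P'_L$ charge different vertices. The subtree of a charged vertex has height between $L/4$ and $3L/2$, so each vertex is charged for at most three values of $L$. This case contributes at most $12n$.

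*Case 2: there is such a descendant $x$.* Put $y=p[t-L]$ and $z=q[t-L]$. Then $\delta(y,z)>L$. Otherwise a shortest path between them would lie within $2L$ of $p$, at levels at most $t-L/2$. Lemma 6 would give $\kappa(p,q)\le3L$ when the wavefront of $p$ is formed.

Consider three walks from $p$, each of length at most $2L$:

- $\pi_x$ follows $T$ to $x$;
- $\pi_y$ follows $T$ to $y$;
- $\pi_z$ follows a shortest path to $q$ and then follows $T$ to $z$.

None of $x,y,z$ is within graph distance $L/4$ of either of the other two walks. Indeed, levels on $\pi_y$ and $\pi_z$ are at most $t+L/2$, which settles $x$. Levels on $\pi_x$ are at least $t-L/2$, so $y$ and $z$ are far from it. A vertex of $\pi_z$ within $L/4$ of $y$ has level at most $t-3L/4$. It is then within $L/4$ of $z$, contradicting $\delta(y,z)>L$. The same argument applies to $\pi_y$ and $z$.

Suppose all three walks lie within $L/(16\lambda)$ of a line, and project onto that line. Two of the endpoints fall on the same side of $p$. The walk to the farther one has a vertex whose projection is within 1 of the projection of the nearer one. These two vertices are at graph distance at most $\lambda+L/8<L/4$, which we have excluded.

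Hence $\beta(Q)\ge1/(32\lambda)$ for a dyadic cube $Q$ of side $2L$ containing $p$. Members of $P'_L$ are more than $L/\lambda$ apart, so each such cube contains $O(1)$ of them. By (2), this case contributes $O(n)$. □

**Theorem 3** *For fixed $D$ and $\lambda$, the linked-wavefront algorithm has cost $O(n\log n)$ on graphs in $\mathbb R^D$ with edges of length at most 1 and dilation at most $\lambda$. In particular, optimally interruptible search of triangular-block graphs has worst-case cost $\Theta(n\log n)$.*

**Proof:** Fix $k$ as above, and let $x<k$. Vertices of a wavefront with the same ancestor $\lfloor x/2\rfloor$ levels back have $\kappa\le x$. By Lemma 5, vertices of different wavefronts have different such ancestors. So $C(x)$ is at most the number of vertices whose level is congruent to $-\lfloor x/2\rfloor$ modulo $k$. It follows that $\int_0^kC\le2n$.

Since $C$ is nonincreasing and $\Gamma g=O(k)$, Lemma 8 gives
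$$\int_0^\infty C\ \le\ \int_0^{2\Gamma g}C+\sum_L\Gamma L\cdot C(\Gamma L)\ =\ O(n).$$
Each wavefront is toured at most twice in its own call, so tours cost $O(n)$ per scale.

The tree paths in line 7 are empty in the first iteration. In the second they have length $k/2$, and those ending at the same level have endpoints more than $10k$ apart. So they are edge-disjoint and cost at most $2n$ per scale.

There are $O(\log n)$ scales, and the expansions cost $4|E|$ in all. The last statement follows from Lemma 2 and Theorems 1 and 2. □

## 5 A lower bound for convex blocks

We now send two slow waves along opposite sides of a long thin obstacle. The obstacle might end at any moment, so the learner must keep the waves abreast. However, the side of a long obstacle is itself a fast road. We keep the waves off it with overlapping shorter obstacles, laid like shingles, and we protect those in the same way.

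### 5.1 Shingled walls

Let $t\ge7$, $m=2^t$, $c_j=m^{j+1}$, and $w_j=20^{j+1}$. A *wall of order $j$* in standard position has a *box* $[-2c_j,2c_j]\times[-w_j,w_j]$ and a *core* $[0,c_j]\times\{0\}$.

For $j\ge1$ it also has *shingles*. Write $c=c_{j-1}$ and $w=w_{j-1}$. For $-2m-1\le i<2m$, upper shingle $i$ is the image of a standard wall of order $j-1$ under
$$(x,y)\mapsto(x+ic/2,\ y+10w+4wx/c).$$
The lower shingles are the mirror images in the $x$-axis. We call all these images walls, at every depth of the recursion.

The center lines of consecutive shingles are $2w$ apart vertically, so their boxes have disjoint interiors. These boxes lie in the part $w\le|y|\le19w$ of the parent box. All cores have slope at most $\sum_j4w_j/c_j<1$ in absolute value.

The *margin* of a core is the part of its own box within vertical distance 20 of its line. Different margins have disjoint interiors.

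**Lemma 9** *Each wall $S$ of order at least 1 has a nonnegative continuous function $h_S$, defined off the cores, with the following properties. It vanishes outside the box of $S$ and is locally independent of $y$. Its slope in $x$ lies in $[-2m,1]$. The slope is $-1$ in the part of the margin directly above and below the core of $S$.*

**Proof:** Our maps preserve vertical lines and differences of abscissas, so we may assume standard position. Let $S$ have order $j$, and put $\theta(x)=c_j-|x|$.

Consider the slab $ic/2\le x\le(i+1)c/2$, where $-2m\le i<2m$. Across it, the core of upper shingle $i$ rises from height $10w$ to $12w$. The core of upper shingle $i-1$ rises from $12w$ to $14w$.

Between the cores of upper and lower shingles $i$, set $h_S=\theta(x)$. In the two channels between the cores of shingles $i$ and $i-1$, let $h_S$ fall linearly from $\theta(ic/2)$ at the west end to 0 at the east end. Set $h_S=0$ everywhere else.

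On the line $x=ic/2$, both adjacent slabs give $\theta(ic/2)$ for $|y|<12w$ and 0 for $|y|>12w$. Also $\theta(\pm c_j)=0$. So $h_S$ is continuous. In a channel its slope is at least $-c_j/(c/2)=-2m$. □

### 5.2 Shortest paths among the walls

From now on let $c=c_{t-1}$ and $w=w_t$. The room is $[-3mc,3mc]\times[-5w,5w]$, and $s=(-3c,0)$. We place in it

- a *middle wall* of order $t-1$, in standard position;
- two *outer walls* of order $t$, translated by $(-mc/2,\pm3w)$;
- two *avenues*, the segments $[-3c,0]\times\{\pm w\}$.

Every core, at every depth, becomes an obstacle. If the core lies on the line $y=f(x)$ over $[x_0,x_1]$, the obstacle consists of the cells whose centers satisfy $x_0-1<x<x_1+1$ and $|y-f(x)|\le2$. It contains the core in its interior and lies within vertical distance 3 of the line.

We pair the remaining cells into vertical dominoes. Delete the edge from $(x,y)$ to $(x+1,y)$ whenever $x+y$ is odd, unless it lies on an avenue or on the boundary of an obstacle or of the room. The result is a convex-block graph $G$, symmetric about the $x$-axis.

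Let *column $x$* be the set of vertices with abscissa $x$. Its *excess* is
$$e(x)=\min\{d(v):v\text{ in column }x\}-(x+3c).$$

**Lemma 10** *We have $e(0)\le w$ and $e(c)\ge c/(4m^2)-1$.*

**Proof:** The first bound is obtained along an avenue.

For the second, take a shortest path from $s$ to column $c$. If it touches the boundary of the room, it must first get around the west end of an outer core, at $x=-mc/2$. Its length then exceeds $5c$, and we are done. Assume it does not touch the boundary.

Put $\varepsilon=1/(4m)$ and
$$\Psi=x+\varepsilon\Big(2^{-t}\max(x,0)+\sum_S2^{-\mathrm{order}(S)}h_S\Big),$$
where $S$ ranges over all walls of order at least 1. A point is interior to at most one box of each order, so the expression in parentheses has slope in $[-2m,1]$. No edge of $G$ meets a core. Hence vertical and westward steps do not increase $\Psi$, and an eastward step increases it by at most $1+\varepsilon$.

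Two kinds of eastward step increase $\Psi$ by at most 1. The first is a step on an avenue. The second is a step inside the margin of a core of order $j\ge1$, directly above or below that core. No wall of lower order contributes there, so the slope of the parenthesis is at most
$$2^{-t}-2^{-j}+\sum_{i=j+1}^t2^{-i}=0.$$

Consider a maximal run of eastward steps. Every second edge lies on an obstacle or an avenue. Because the margins are disjoint and avoid the avenues, it is the same obstacle or avenue throughout. For an obstacle of order 0, the run has at most $m+4$ steps. In every other case, all but at most four steps are of the two kinds above.

So each run increases $\Psi$ by at most its length plus $\varepsilon(m+4)$, and $\varepsilon(m+4)<1$. Every run but the last is followed by a step that does not increase $\Psi$. The length of the path is therefore at least the total increase in $\Psi$, minus 1. Finally, $\Psi(s)=-3c$, and $\Psi\ge c+c/(4m^2)$ on column $c$. □

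**Lemma 11** *From any vertex not on the east side of the room, the next column can be reached by at most $10w$ vertical steps and one eastward step. Hence $e(x+1)\le e(x)+10w$.*

**Proof:** If $v$ has no eastward edge, the two cells east of $v$ belong to one face. Walk north or south to the end of that face's column of cells, where there is an eastward edge. If both walks were blocked, the face would contain cells above and below $v$ in the adjacent column to the west. By convexity it would contain all four cells at $v$, and $v$ would not be a vertex. □

### 5.3 The cost of relocation

**Theorem 4** *Every optimally interruptible search of convex-block graphs has cost at least $n^2/2^{O(\sqrt{\log n})}$.*

**Proof:** Let $k^*=\lfloor e(c)/(40w)\rfloor$. For $1\le k\le k^*$, let $x_k$ be the least $x\ge0$ with $e(x)\ge40wk$. By Lemmas 10 and 11, the $x_k$ are strictly increasing, $k\le x_k\le c$, and
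$$e(x_{k+1})-e(x_k)>30w.$$

Suppose the learner first reaches column $x_{k+1}$ at a vertex $v$, say north of the middle core. It has then visited column $x_k$ on the north side. We claim that it has also visited column $x_k$ on the south side.

If not, form $G'$ by making unit faces of all cells east of $x=x_{k+1}+1$, and of all cells east of $x=x_k$ that lie south of the middle core's obstacle. Faces are only cut by vertical lines, so $G'$ is a convex-block graph. It contains $G$, and no new edge touches a visited vertex.

By symmetry, $e(x_k)$ is attained on the south side. In $G'$ we can go from there straight east to column $x_{k+1}+1$, move along that column, and reach $v$ by reversing the path of Lemma 11. Hence
$$d_{G'}(v)\le x_{k+1}+3c+e(x_k)+20w+2<d_G(v).$$
This contradicts Lemma 1 and proves the claim.

So between its first arrivals at columns $x_k$ and $x_{k+1}$, the learner visits column $x_k$ on both sides. It must go around the west end of the middle core, at a cost of at least $2k$. The total cost is at least $k^*(k^*-1)$.

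Now $c=2^{t^2}$, while $m$ and $w$ are $2^{O(t)}$. Thus $G$ has $2^{t^2+O(t)}$ vertices, and $k^*\ge2^{t^2-O(t)}$ for large $t$. Taking the largest $t$ for which $G$ has at most $n$ vertices proves the theorem. □

## 6 Three or more dimensions

Both lower bounds use waves that are separated by an obstacle and may meet again behind it. This cannot happen in a city-block graph of dimension $D\ge3$.

Such a graph is bipartite, so adjacent vertices have consecutive levels. In this section a *wavefront* is a connected component of one level, under the relation of having a common neighbor.

**Lemma 12** *In a city-block graph of dimension $D\ge3$, the lower neighbors of a wavefront at level $t+1$ all lie in one wavefront at level $t$.*

**Proof:** Removing the interiors of the obstacles leaves a cubical complex whose graph is $G$. The room is recovered by attaching one $D$-cell for each obstacle. For $D\ge3$ this does not change the fundamental group, so the complex is simply connected. Hence every cycle of $G$ is a sum, modulo 2, of unit squares of $G$.

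The case $t=0$ is trivial. Let $W$ be a wavefront at level $t\ge1$, and let $F$ be the set of edges between $W$ and level $t-1$. A unit square has an even number of edges between levels $t-1$ and $t$, and its vertices at level $t$ lie in one wavefront. So it has an even number of edges in $F$. Therefore every closed walk uses $F$ an even number of times.

Suppose $p\in W$ is joined to a vertex $q$ of level $t$ by a walk through levels at least $t$. Close the walk with shortest paths to $s$. The path from $p$ uses one edge of $F$, so the path from $q$ does too, and $q\in W$. Any two lower neighbors of a wavefront at level $t+1$ are joined by such a walk. □

**Theorem 5** *For $D\ge3$, every $D$-dimensional city-block graph has an optimally interruptible search of cost $O(|E|)$.*

**Proof:** By Lemma 12 the wavefronts form a tree rooted at $\{s\}$. The learner searches this tree depth-first.

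Suppose it stands on a wavefront $W$ at level $t$ whose parent has been expanded. Then all vertices of $W$ have been visited, and their levels are known. After expanding a vertex of $W$, the learner has seen the edge directions at all its neighbors. So it knows which vertices of $W$ are two steps away. It expands all of $W$ by a depth-first search using these two-step moves.

All lower neighbors of $W$ lie in its parent. So each newly discovered vertex has level $t+1$, and the learner knows a shortest path to it.

The learner then repeats its walk around $W$. It recurses at each neighbor of level $t+1$ that is still unexpanded. The cost for $W$ is proportional to the sum of its degrees, and the total is $O(|E|)$. □

## 7 Conclusions

The cost of always knowing a shortest way home depends on the shape of the blocks. In the plane it is linear for rectangles, $\Theta(n\log n)$ for triangles, and nearly quadratic for convex blocks. In higher dimensions it is linear whenever the blocks are topological balls. The following questions remain open:

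- Is the cost for convex-block graphs $o(n^2)$?
- What is the correct dependence on the dilation in Theorem 3?
- What is the cost on the triangular grid when the blocks may be any convex polygons bounded by lattice lines?

## References

[1] Betke, M., R. L. Rivest and M. Singh. "Piecemeal learning of an unknown environment," MIT A.I. Memo 1474, 1994; Machine Learning, volume 18, 1995, pp. 231–254.

[2] Awerbuch, B., M. Betke, R. L. Rivest and M. Singh. "Piecemeal graph exploration by a mobile robot," Information and Computation, volume 152, 1999, pp. 155–172.

[3] Awerbuch, B. and S. G. Kobourov. "Polylogarithmic-overhead piecemeal graph exploration," Conference on Computational Learning Theory, 1998.

[4] Albers, S., K. Kursawe and S. Schuierer. "Exploring unknown environments with obstacles," Algorithmica, volume 32, 2002.

[5] Duncan, C. A., S. G. Kobourov and V. S. A. Kumar. "Optimal constrained graph exploration," ACM Transactions on Algorithms, volume 2, 2006.

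[6] Devismes, S., Y. Dieudonné and A. Labourel. "Graph exploration: the impact of a distance constraint," arXiv:2410.13386.

[7] Bouchard, S., Y. Dieudonné, A. Labourel and A. Pelc. "Almost-optimal deterministic treasure hunt in arbitrary graphs," arXiv:2010.14916.

[8] Felner, A., R. Stern, A. Ben-Yair, S. Kraus and N. Netanyahu. "PHA\*: finding the shortest path with A\* in an unknown physical environment," Journal of Artificial Intelligence Research, volume 21, 2004.

[9] Jones, P. W. "Rectifiable sets and the traveling salesman problem," Inventiones Mathematicae, volume 102, 1990.

[10] Okikiolu, K. "Characterization of subsets of rectifiable curves in $\mathbb R^n$," Journal of the London Mathematical Society, volume 46, 1992.

[11] Schul, R. "Subsets of rectifiable curves in Hilbert space: the analyst's TSP," arXiv:math/0602675.

[12] Timár, Á. "Boundary-connectivity via graph theory," arXiv:0711.1713.

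[13] Hadlock, F. O. "A shortest path algorithm for grid graphs," Networks, volume 7, 1977.

[14] Chepoi, V. and F. Dragan. "A note on distance approximating trees in graphs," European Journal of Combinatorics, volume 21, 2000.
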